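# A PAIRING PROOF OF DUDLEY'S BOUND FOR MEAN GLIVENKO-CANTELLI CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Let $X_1, X_2, \dots$ be independent random points with a common Borel law $\mu$ on a separable metric space $(S,d)$, and put $\mu_n = (\delta_{X_1}+\cdots+\delta_{X_n})/n$. Write $\beta$ for the bounded Lipschitz metric, defined in Section 2. Suppose that $k>2$ and that, for each $0<\epsilon\le 1$, at most $K\epsilon^{-k}$ sets of diameter $\le 2\epsilon$ suffice to cover all but mass $\epsilon^{k/(k-2)}$ of $\mu$. The main theorem of Dudley ([5], Theorem 3.2) says that then

$$E\beta(\mu_n,\mu)\le M(k,K)\,n^{-1/k}\qquad\text{for all } n.$$

Section 3 gives a short, self-contained proof, with $M=4(K+1)/(1-2^{2/k-1})$. The proof allows the larger uncovered mass $\epsilon^{k/(k-1)}$, and Section 4 shows that this exponent cannot be lowered. Dudley's companion bound for Prokhorov's metric already follows in a few lines from a single partition, and is not treated here.

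The idea is to give the sample points random signs, pair them off with the closest pair first, and slide one point of each pair onto the other. Opposite signs cancel and equal signs add. What remains is again a randomly signed set of points, with twice the weight and, on average, at most a quarter of the size. Pairing about $t$ points costs $O(t^{1-1/k})$. The bounds for successive rounds therefore form a geometric series with ratio $2\cdot 4^{-(1-1/k)}$, which is less than 1 exactly when $k>2$.

The earlier proofs known to me that allow uncovered mass are Dudley's and its extension to Wasserstein distances by Weed and Bach ([11], Propositions 1 and 3–5). They first rebuild the coverings into nested partitions, controlling diameters and uncovered sets along the way. They then bound the distance by a weighted sum of cell discrepancies, estimate these by variances and the Schwarz inequality, and balance two cutoff levels. Nested partitions also underlie [2] and the recent paper [3]. Shorter arguments exist on the cube, where such partitions are given in advance [6], and for densities bounded above and below on the torus [4]. For totally bounded $S$ one can instead combine the chaining inequality with an entropy estimate for the class of Lipschitz functions [10].

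The proof below needs no partitions, no approximation of Lipschitz functions and no variance estimate. The coverings serve only to count separated points, so coverings at different scales never have to be made compatible.

The ingredients have precedents. Symmetrization is standard ([9], Lemma 2.3.1). Avis [1] bounded the greedy matching in a cube by a packing argument. Repeated halving along a short matching is used in discrepancy theory, for instance by Phillips [7]; there the signs in a pair are chosen to be opposite, whereas here they are given. Discarding pairs that disagree and merging pairs that agree is a classical way of finding a majority (cf. [8]). I have not found in the literature their combination in Section 3, or the exponent $k/(k-1)$ in Dudley's covering condition.

**2. Notation and preliminaries.** For a real function $f$ on $S$, let $\|f\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant. For a finite signed measure $\gamma$ put $\|\gamma\|=\sup\{|\int f\,d\gamma| : \|f\|_{BL}\le 1\}$, and set $\beta(\mu,\nu)=\|\mu-\nu\|$. Directly from the definition,

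$$\|\delta_x\|\le 1,\qquad \|\delta_x-\delta_y\|\le \min(2,d(x,y)). \tag{1}$$

As in [5], $N(\mu,\epsilon,\delta)$ denotes the least number of sets of diameter $\le 2\epsilon$ that leave mass at most $\delta$ uncovered. The sets may be taken closed. Our hypothesis will be

$$N(\mu,\epsilon,\epsilon^{k/(k-1)})\le K\epsilon^{-k}\qquad (0<\epsilon\le 1). \tag{2}$$

Throughout, $\sigma_1,\dots,\sigma_n$ are independent fair signs $\pm1$, independent of the sample.

2.1. PROPOSITION. $\;nE\beta(\mu_n,\mu)\le 2E\|\sum_{i=1}^n\sigma_i\delta_{X_i}\|$.

PROOF. Let $Y_1,\dots,Y_n$ be a further independent sample from $\mu$. Jensen's inequality gives $nE\beta(\mu_n,\mu)\le E\|\sum_i(\delta_{X_i}-\delta_{Y_i})\|$. Exchanging any $X_i$ with $Y_i$ preserves the joint law, so the right side equals $E\|\sum_i\sigma_i(\delta_{X_i}-\delta_{Y_i})\|$. Now apply the triangle inequality, q.e.d.

**3. β-convergence by pairing.** Fix points $x_1,\dots,x_n$ of $S$, not necessarily distinct. For $I\subset\{1,\dots,n\}$ let

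$$R(I)=E\Big\|\sum_{i\in I}\sigma_i\delta_{x_i}\Big\|.$$

Pair off $I$ greedily: remove two indices $i\ne j$ for which $d(x_i,x_j)$ is least, breaking ties lexicographically, and repeat until at most one index is left. For each pair put $r_i=r_j=\min(1,d(x_i,x_j)/2)$, and for a leftover index put $r_i=1$. The *cost* of $I$ is $c(I)=\sum_{i\in I}r_i$. We have

$$\min(r_i,r_j)\le d(x_i,x_j)/2\qquad\text{for all } i\ne j \text{ in } I, \tag{3}$$

because the pair $\{i,j\}$ was still available when the first of the two was removed.

Let $I'$ be the random set which, independently for each pair, contains only its first index, only its second, or neither, with probabilities $\frac14,\frac14,\frac12$. A leftover index is not included in $I'$.

3.1. LEMMA. $\;R(I)\le c(I)+2ER(I')$.

PROOF. Choose a leader in each pair by a fair coin, independently of everything else. If $i$ leads the pair $\{i,j\}$, replace $\sigma_j\delta_{x_j}$ by $\sigma_j\delta_{x_i}$. Delete the leftover term, if there is one. By (1), these changes alter $\sum_{i\in I}\sigma_i\delta_{x_i}$ by at most $c(I)$ in norm. The result is $2\sum_{i\in J}\sigma_i\delta_{x_i}$, where $J$ consists of the leaders of the pairs with $\sigma_i\sigma_j=1$.

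The set $J$ has the law of $I'$. In each pair the leader's sign is independent of the coin and the product $\sigma_i\sigma_j$. Hence, given $J$, the signs on $J$ are independent and fair. Taking expectations gives the inequality, q.e.d.

From now on $x_i=X_i$, and the expectation defining $R(I)$ is over the signs alone. For each $I$, both $R(I)$ and the $r_i$ are Borel functions of the sample.

3.2. LEMMA. *Assume (2), with $k\ge2$. Let $t>0$, and let $I$ be a random subset of $\{1,\dots,n\}$ such that $\Pr(i\in I\mid X_1,\dots,X_n)\le t/n$ for each $i$. Then*

$$Ec(I)\le 2(K+1)\,t^{1-1/k}.$$

PROOF. Let $U(\epsilon)$ be the expected number of $i\in I$ with $r_i>\epsilon$. Then $U$ is nonincreasing, $U\le t$, and $Ec(I)=\int_0^1U(\epsilon)\,d\epsilon$. This settles the case $t\le1$, so let $t>1$.

By (3), a set of diameter $\le2\epsilon$ contains $X_i$ for at most one $i\in I$ with $r_i>\epsilon$. For any Borel set $A$, the expected number of $i\in I$ with $X_i\in A$ is at most $t\mu(A)$. Taking for $A$ the uncovered set in (2), we get

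$$U(\epsilon)\le K\epsilon^{-k}+t\epsilon^{k/(k-1)}\qquad(0<\epsilon\le1).$$

Put $T=t^{1-1/k}$ and $b=T^{-1/k}<1$, so that $b^{-k}=tb^{k/(k-1)}=T$. Then

$$U(\epsilon)\le U(\min(\epsilon,b))\le K\epsilon^{-k}+(K+1)T.$$

Use $U\le t$ for $\epsilon\le t^{-1/k}$, and the last bound for larger $\epsilon$. This gives

$$Ec(I)\le T+\frac{KT}{k-1}+(K+1)T\le 2(K+1)T,$$

q.e.d.

3.3. THEOREM. *If (2) holds with $k>2$ and $K<\infty$, then for all $n\ge1$,*

$$E\beta(\mu_n,\mu)\le \frac{4(K+1)}{1-2^{2/k-1}}\;n^{-1/k}.$$

PROOF. Let $I_0=\{1,\dots,n\}$ and $I_{j+1}=(I_j)'$, with fresh random choices at each step. An index survives a step with conditional probability at most $\frac14$, so Lemma 3.2 applies to $I_j$ with $t=4^{-j}n$. Lemma 3.1 gives $ER(I_j)\le Ec(I_j)+2ER(I_{j+1})$, and $I_j$ is empty once $2^j>n$. Thus, by Proposition 2.1,

$$E\beta(\mu_n,\mu)\le\frac2n\,ER(I_0)\le\frac2n\sum_{j\ge0}2^jEc(I_j)\le 4(K+1)\,n^{-1/k}\sum_{j\ge0}2^{j(2/k-1)}. \tag{4}$$

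Summing the geometric series completes the proof.

Since $\epsilon^{k/(k-2)}\le\epsilon^{k/(k-1)}$ for $0<\epsilon\le1$, Dudley's hypothesis implies (2) with the same $K$. We obtain his theorem:

3.4. COROLLARY. *If $k>2$ and $N(\mu,\epsilon,\epsilon^{k/(k-2)})\le K\epsilon^{-k}$ for $0<\epsilon\le1$, then $E\beta(\mu_n,\mu)\le Mn^{-1/k}$ for all $n$, where $M=4(K+1)/(1-2^{2/k-1})$.*

The argument also recovers the logarithmic bound noted at the end of Section 3 of [5]. Suppose (2) holds with $k=2$. Each term $2^jEc(I_j)$ in (4) is then at most $2(K+1)n^{1/2}$. Since also $Ec(I_j)\le4^{-j}n$, the terms with $4^j>n$ total at most $2n^{1/2}$. Hence

$$E\beta(\mu_n,\mu)\le4(K+1)(2+\log_4n)\,n^{-1/2}.$$

**4. The uncovered mass.** Dudley showed that the rate $n^{-1/k}$ is attained by Lebesgue measure on $[0,1]^k$ for integers $k\ge3$ ([5], Proposition 2.1). The exponent $k/(k-1)$ in (2) is also best possible. To see this we use the familiar lower bound by the mass of the atoms that the sample misses.

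4.1. PROPOSITION. *Let $k>2$ and $0<\alpha<k/(k-1)$. There is a law $\mu$ on the positive integers, with their usual metric, such that $N(\mu,\epsilon,\epsilon^\alpha)\le\epsilon^{-k}$ for $0<\epsilon\le1$, while*

$$E\beta(\mu_n,\mu)\ge\tfrac1{16}\,n^{-\alpha/(\alpha+k)}\qquad\text{for all } n.$$

*In particular $n^{1/k}E\beta(\mu_n,\mu)\to\infty$.*

PROOF. Let $\theta=\alpha/k<1$, and give the integer $i$ the mass

$$p_i=i^{-\theta}-(i+1)^{-\theta}\le i^{-1-\theta}.$$

The first $m=\lfloor\epsilon^{-k}\rfloor$ singletons leave uncovered the mass $(m+1)^{-\theta}\le\epsilon^\alpha$. This proves the covering bound.

Let $f$ be $0$ at the sample points and $\frac12$ elsewhere, so that $\|f\|_{BL}\le1$. Put $q=\lceil(2n)^{1/(1+\theta)}\rceil\le4n^{1/(1+\theta)}$. For $i\ge q$ we have $(1-p_i)^n\ge1-np_i\ge\frac12$. Therefore

$$E\beta(\mu_n,\mu)\ge E\int f\,d\mu=\tfrac12\sum_i p_i(1-p_i)^n\ge\tfrac14\,q^{-\theta}\ge\tfrac1{16}\,n^{-\theta/(1+\theta)}.$$

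Finally, $\theta/(1+\theta)=\alpha/(\alpha+k)<1/k$, q.e.d.
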